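# Debiasing First-Price Pacing Equilibrium with Many Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price pacing equilibrium (FPPE) describes budget management in first-price auction markets. A degenerate buyer, who is unpaced and yet spends the whole budget, biases the observed equilibrium and breaks the bootstrap. With $n$ buyers and $t$ sampled items, these biases can add up to order $\sqrt{n/t}$. We prove that this error can be removed to leading order in every market. As $n\to\infty$ and $t/n\to\infty$, at any relative speed, revenue and every budget-weighted Lipschitz average of the pacing multipliers can be estimated with error $o(\sqrt{n/t})$, uniformly over all bounded value distributions. The observed equilibrium is therefore not minimax rate optimal. We also show that no estimator gains more than a power of $\log\log n$. The main tool is a regularity theorem for network programs with arbitrary costs and capacities. It also improves on the worst-case empirical rate for discrete optimal transport with any bounded cost.

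## 1 Introduction

An advertising platform observes an equilibrium formed from finitely many auctions and wants to learn about the limit market behind them. When the number of buyers is fixed and the market is smooth and nondegenerate, the observed equilibrium is asymptotically normal and locally minimax optimal (Liao and Kroer, 2023, 2024b). Liao and Kroer (2024a) showed that degenerate buyers change this picture. The limit law is no longer Gaussian, and the multinomial bootstrap is inconsistent. They asked for inference without regularity conditions on the buyers.

With many buyers, degeneracy becomes a problem of bias. The errors of degenerate buyers point in the same direction, so they accumulate in aggregates such as revenue. In Example 1 the bias exceeds the standard deviation by a factor of order at least $\sqrt n$, and bootstrap bias correction removes less than half of it. For a single degenerate buyer, no locally asymptotically unbiased estimator exists (Hirano and Porter, 2012). One might expect $\sqrt{n/t}$ to be the best accuracy available without assumptions. We show that it is not.

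**We remove the leading error in every market.** Theorem 1 gives an estimator with risk $o(\sqrt{n/t})$. It needs no smoothness, no strict complementarity and no Hessian. Ties are allowed, and any number of buyers may compete for an item.

**We bound the possible gain.** For buyers who do not compete, known methods gain a factor of order $\sqrt{\log n}$. Theorem 2 shows that competition limits the gain to a power of $\log\log n$, for all $t\ge n$.

**We prove a regularity theorem for network programs.** A shock to one buyer can travel along an arbitrarily long chain of ties. Theorem 3 shows that the optimal value is nevertheless close to a minimum of few functions, each a sum of terms involving boundedly many buyers. Its constants do not depend on costs or capacities, which is why $t/n$ may be arbitrarily large.

| Estimator of revenue | Worst-case risk | Reference |
|---|---|---|
| Observed equilibrium | $\Theta(\sqrt{n/t})$ | Lemma 1, Example 1 |
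| Bootstrap bias correction | $\Omega(\sqrt{n/t})$ | Example 1 |
| New estimator | $o(\sqrt{n/t})$ | Theorem 1 |
| Any estimator | $\ge\sqrt{n/t}\,(\log\log n)^{-C}$ | Theorem 2 |

*Table 1: Results as $n\to\infty$ and $t/n\to\infty$.*

These results are information-theoretic. The gain we prove grows extremely slowly, and the estimator is not computationally efficient.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $\mathrm i=\sqrt{-1}$. The operator $P_t$ averages over a sample. A box is a product of closed intervals. Related work and the origins of the techniques are discussed in Appendix A.

## 2 Review of FPPE

There are $n$ buyers with known budgets $b_i>0$, where $\sum_ib_i\le1$. An item $\theta$ is drawn from an unknown distribution $P$ and has values $v(\theta)\in[0,1]^n$. Nothing else is assumed about $P$. We use logarithmic pacing multipliers $x_i=\log\beta_i\le0$, so the price of an item is $p_x(\theta)=\max_ie^{x_i}v_i(\theta)$.

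**Definition 1** (FPPE; Conitzer et al., 2022; Gao and Kroer, 2023). A vector $x\le0$ is an FPPE if every item can be divided among its highest bidders so that the expected payments satisfy $\mathrm{pay}_i\le b_i$, with equality whenever $x_i<0$.

Subdifferentiation commutes with expectation for finite convex integrands. Hence the subgradients of $x\mapsto\mathbb Ep_x$ are exactly the payment vectors of allocations to highest bidders. The limit FPPE $x^*$ and the observed FPPE $\hat x$ therefore minimize, over $x\le0$, the Eisenberg–Gale objectives
$$H(x)=\mathbb Ep_x-\langle b,x\rangle,\qquad H_t(x)=P_tp_x-\langle b,x\rangle .$$
Here the data are the value vectors of $t$ i.i.d. items, each with supply $1/t$.

Our targets are
$$\mathrm{REV}^*=\mathbb Ep_{x^*}=H(x^*)+\langle b,x^*\rangle,\qquad T(x^*)=\sum_ib_i\,g_i(x_i^*),\tag{1}$$
where the $g_i:\mathbb R\to\mathbb R$ are given 1-Lipschitz functions. Every 1-Lipschitz function of $\beta_i\in(0,1]$ is allowed. A linear Fisher market whose utility prices are at most one is an FPPE, so it is covered too.

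> **Goal.** Estimate the quantities in (1) with an error of smaller order than that of the observed equilibrium, uniformly over $P$.

## 3 Debiasing FPPE

### 3.1 The Error of the Observed Equilibrium

Let $\varphi(d)=e^d-1-d$.

**Lemma 1.** (a) For all $x\le0$, $H(x)-H(x^*)\ge\sum_ib_i\varphi(x_i-x_i^*)$.

(b) $\mathbb E[H(\hat x)-H(x^*)]+\mathbb E[H_t(x^*)-H_t(\hat x)]\le n/t$.

*Proof in Appendix B.4.*

Since $|d|\le C(\sqrt{\varphi(d)}+\varphi(d))$, part (a) gives
$$\sum_ib_i|\hat x_i-x_i^*|\le C\big(\sqrt{\mathcal E}+\mathcal E\big),\qquad \mathcal E=H(\hat x)-H(x^*).\tag{2}$$
With part (b), the observed equilibrium estimates both targets with risk $O(\sqrt{n/t})$ for $t\ge n$. This order is attained.

**Example 1** ($n$ degenerate buyers). Let $b_i=1/n$ and let $v$ be a uniformly random unit vector. Then $\mathrm{REV}^*=1$. The observed revenue is $\sum_i\min(1/n,N_i/t)$, where $N_i$ counts the items of buyer $i$. Its standard deviation is $O(t^{-1/2})$ by the Efron–Stein inequality. By the central limit theorem, its bias is asymptotic to $-\sqrt{n/(2\pi t)}$ as $n,t/n\to\infty$. Resampled counts have asymptotically twice the unconditional variance of $N_i$. Subtracting the bootstrap estimate of the bias therefore leaves a fraction $2-\sqrt2$ of it.

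### 3.2 Removing the Bias

**Theorem 1.** For every $\eta>0$ there is $N$ with the following property. If $n\ge N$ and $t\ge Nn$, then for all $b$ and $g_1,\dots,g_n$ as above there are estimators satisfying
$$\sup_P\mathbb E\big|\widehat{\mathrm{REV}}-\mathrm{REV}^*\big|\le\eta\sqrt{n/t},\qquad \sup_P\mathbb E\big|\hat T-T(x^*)\big|\le\eta\sqrt{n/t}.$$

*Proof in Appendix B.4.*

By Markov's inequality, $\widehat{\mathrm{REV}}\pm(\eta/\alpha)\sqrt{n/t}$ is a confidence interval of level $1-\alpha$ in every market.

The estimator uses four batches of items. The first locates the equilibrium. The second learns a rule for breaking near-ties. The third estimates everything except the buyers' expected payments under that rule. The fourth handles the remaining noise through Theorem 4 below.

### 3.3 Limits to Debiasing

**Theorem 2.** There are absolute constants $C,n_0$ such that for all $t\ge n\ge n_0$ there is a budget vector for which every estimator satisfies
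$$\sup_P\mathbb E\big|\widehat{\mathrm{REV}}-\mathrm{REV}^*\big|\ge(\log\log n)^{-C}\sqrt{n/t}.$$
This holds even if all values are zero or one.

*Proof in Appendix B.5.*

## 4 A Regularity Theorem for Network Programs

**Definition 2** (Network). A network on $[n]$ is a box $I=\prod_i[l_i,u_i]\subseteq[-1,1]^n$ together with a function
$$f(y)=A(y)+\sum_{\theta\in\Theta}\rho_\theta M_\theta(y),\qquad M_\theta(y)=\max_{0\le j\le n}(y_j+w_{\theta j}),\qquad y_0:=0 .$$
Here $A$ is affine, $\Theta$ is a finite set of items, and $\rho_\theta>0$. We call $w_{\theta0}$ the *floor* of $\theta$. The *value function* is $F(\mu)=\min_{y\in I}\{f(y)+\langle\mu,y\rangle\}$.

No bound is placed on $A$, $|\Theta|$, $\rho$ or $w$. The function $F$ is 1-Lipschitz for $\|\cdot\|_1$. A very negative $w_{\theta j}$ removes $j$ from the maximum. Thus $f$ may contain the terms $\rho\,(y_i-y_j-c)_+$ that appear in the dual of a minimum-cost flow problem. Up to an arbitrarily small uniform error, it may also contain continuous convex functions of single coordinates.

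**Definition 3** (Local function). A function $Q=c+\sum_{i=1}^n\phi_i$ on $[-1,1]^n$, with $c$ a constant, is *$k$-local* if $|\phi_i|\le k$, each $\phi_i$ depends on at most $k$ coordinates, and each coordinate enters at most $k$ of the $\phi_i$.

**Theorem 3** (Regularity). For every $\eta>0$ and every function $\Phi:\mathbb N\to(0,1]$ there is $\bar k$ with the following property. For every network on $n\ge\bar k$ vertices there are families $\mathcal Q_1,\dots,\mathcal Q_{\bar k}$, where $\mathcal Q_k$ consists of at most $e^{\Phi(k)n}$ functions that are $k$-local, such that
$$\Big|F(\mu)-\min_k\min_{Q\in\mathcal Q_k}Q(\mu)\Big|\le\eta n\qquad\text{for all }\mu\in[-1,1]^n .$$

*Proof in Appendices B.1 and B.2.*

The freedom to choose $\Phi$ is essential. A $k$-local function can be estimated with failure probability $e^{-c_kn}$, but $c_k$ decays rapidly in $k$. Theorem 3 makes the families small enough for a union bound, however fast that decay is.

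**Theorem 4** (Estimating a network value). For every $\eta>0$ there is $N$ such that the following holds for $n\ge N$ and $t\ge Nn$. Let $F$ be the value function of a known network. Let $(a,q)\in[n]\times[-1,1]$ have an unknown law, and put $m_i=\mathbb E[q\,1\{a=i\}]$. From $t$ independent copies of $(a,q)$, one can estimate $F(m)$ within $\eta\sqrt{n/t}$ with probability at least $1-\eta$.

*Proof in Appendix B.3.*

**Corollary 1.** Let $c\in[0,1]^{n\times n}$ be a known cost matrix. From $t$ samples of each of two distributions $p,p'$ on $[n]$, their optimal transport cost can be estimated with error $o_p(\sqrt{n/t})$ as $n,t/n\to\infty$, uniformly in $c,p,p'$.

*Proof.* Optimal dual potentials can be chosen in $[0,1]$, and transport plans have entries at most one. So the negative of the cost is
$$\min_{y,y'\in[-1,1]^n}\ \sum_{i,j}(y_i-y'_j-c_{ij})_+-\langle p,y\rangle+\langle p',y'\rangle .$$
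Halve this objective and apply Theorem 4 on $2n$ vertices. A fair coin chooses which distribution to sample, with $q=-1$ for $p$ and $q=1$ for $p'$. ∎

## 5 Future Directions

The best worst-case gain over the observed equilibrium is unbounded and at most a power of $\log\log n$. Our proof gives only a tower-type bound on $N$, so a gap remains. We do not know whether an unbounded gain is possible in polynomial time. Theorem 1 also does not address the regime $t=O(n)$ or nonstationary items.

## A Related Work

**Inference in equilibrium models.** The optimality results of Liao and Kroer (2023, 2024b) are local to a fixed regular market, so they do not conflict with Theorem 1. Example 1 consists of $n$ copies of the one-buyer example of Liao and Kroer (2024a). Fang and Santos (2019) treat bootstrap failure for general directionally differentiable maps.

**Nonsmooth functionals.** If each item has value one for a single buyer and zero for the rest, and $\sum_ib_i=1$, revenue is one minus a total variation distance. Valiant and Valiant (2011) and Jiao et al. (2018) improve on the empirical estimator in this separable case, by a factor of order $\sqrt{\log n}$ when $t$ is polynomial in $n$. Unbiased estimation of trigonometric approximations, and lower bounds by moment matching, go back to Lepski et al. (1999); see also Cai and Low (2011). We use both ideas. Minimax rates for Euclidean transport costs are studied by Niles-Weed and Rigollet (2022), Manole and Niles-Weed (2024), and Kato and Wang (2026). Corollary 1 uses no geometry.

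**Combinatorial tools.** Lemma 3 is a container theorem in the spirit of Kleitman and Winston (1982), Balogh et al. (2015), and Saxton and Thomason (2015). The choice of a spread box adapts the maximal-link argument used by Alweiss et al. (2021). The pigeonhole over scales follows the strong regularity lemma of Alon et al. (2000). Lemma 2 is a lattice argument in the style of Topkis (1978). Local approximation of sparse linear programs appears in Kuhn et al. (2006). Lemma 1(b) combines leave-one-out stability (Bousquet and Elisseeff, 2002) with monotonicity arguments like those of Conitzer et al. (2022).

## B Proofs

Estimators may be randomized. All data-dependent choices tolerate small errors, so they can be made measurable by rounding their inputs to rationals.

### B.1 Proof of Theorem 3

A *refinement* $(I',f')$ of $(I,f)$ is obtained by passing to a sub-box $I'\subseteq I$ and raising some floors. Its value function satisfies $F'\ge F$. Put $\Gamma(F)=F(\mathbf 1)+F(-\mathbf 1)$.

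**Lemma 2.** For every refinement and every $\mu\in[-1,1]^n$, $\;F'(\mu)-F(\mu)\le\Gamma(F')-\Gamma(F)$.

*Proof.* Let
$$\mathcal L=\{(y,z):y\in I,\ z_\theta\ge y_j+w_{\theta j}\text{ for all }\theta\text{ and }0\le j\le n\},$$
and define $\mathcal L'$ likewise. Both sets are closed under coordinatewise maximum and minimum. A point of $\mathcal L$ lying between two points of $\mathcal L'$ belongs to $\mathcal L'$. We may take $A$ linear. Then $F(\mu)$ is the minimum over $\mathcal L$ of the linear function $c_\mu=A(y)+\langle\mu,y\rangle+\sum_\theta\rho_\theta z_\theta$.

Let $\omega$ minimize $c_\mu$ on $\mathcal L$. Let $\omega^+$ and $\omega^-$ minimize $c_{-\mathbf 1}$ and $c_{\mathbf 1}$ on $\mathcal L'$. On nonnegative vectors, $c_{-\mathbf1}\le c_\mu\le c_{\mathbf1}$. With $\omega_1=\omega\wedge\omega^+$, this gives
$$c_\mu(\omega_1)=c_\mu(\omega)-c_\mu(\omega\vee\omega^+-\omega^+)\le F(\mu)+F'(-\mathbf1)-F(-\mathbf1),$$
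$$c_\mu(\omega_1\vee\omega^-)=c_\mu(\omega_1)+c_\mu(\omega^--\omega_1\wedge\omega^-)\le c_\mu(\omega_1)+F'(\mathbf1)-F(\mathbf1).$$
The point $\omega_1\vee\omega^-$ lies between $\omega^-$ and $\omega^+\vee\omega^-$, so it is in $\mathcal L'$. ∎

**Lemma 3** (Containers). For $\eta,\lambda\in(0,1)$ there is $k=k(\eta,\lambda)$ such that the following holds for $n\ge k$. Let $(I,f)$ be a network. Let $S\subseteq I$ have at most $n^n$ points, each satisfying $f(y)\le\min_If+3n$. Then there are at most $e^{\lambda n}$ refinements $(I',f')$ such that:

(a) for each $y\in S$, one of them has $y\in I'$ and $f'(y)\le f(y)+\eta n$;

(b) each $F'$ is within $\eta n$ of a $k$-local function on $[-1,1]^n$.

We prove Lemma 3 in Appendix B.2.

*Proof of Theorem 3.* It suffices to obtain error $O(\eta n)$ for $\eta<1$. Let $J=\lceil1/\eta\rceil$, $\lambda_1=1/2$ and $k_0=0$. For $j=1,\dots,J$ define
$$k_j=\max\{k(\eta/J,\lambda_j),\,k_{j-1}+1\},\qquad\lambda_{j+1}=\tfrac12\min\{\lambda_j,\Phi(k_j)\},$$
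and put $\bar k=k_J$. Take the grid in $[-1,1]^n$ with $n$ equally spaced points per axis. Let $S$ contain one minimizer of $f+\langle\mu,\cdot\rangle$ for each grid point $\mu$. Every $y\in S$ has $f(y)\le\min_If+2n$.

Build a tree whose root, at level $J+1$, is $(I,f)$ with the set $S$. The children of a node at level $j+1$ are given by Lemma 3 with parameters $(\eta/J,\lambda_j)$. Pass each point of the node to a child satisfying (a), and discard children that receive no point. The objective at a point rises by at most $\eta n$ in total, so the hypothesis of Lemma 3 holds throughout. Level $j+1$ has at most $e^{2\lambda_{j+1}n}\le e^{\Phi(k_j)n}$ nodes.

For each node at level $j+1$, select **one** child with the smallest $\Gamma$, and put its local approximation in $\mathcal Q_{k_j}$. Leave the other families empty. The families have the required sizes, and every selected value function is at least $F$.

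Fix a grid point $\mu$ and follow its minimizer $y$ down the tree. At the root, $\Gamma\ge2\min_If-2n$. At the leaf, $\Gamma\le2(f(y)+\eta n)\le2\min_If+6n$. Some step therefore increases $\Gamma$ by at most $8n/J$, and the selected child of the same parent does no worse. By Lemma 2,
$$F_{\rm selected}(\mu)\le F_{\rm parent}(\mu)+8n/J\le F(\mu)+9\eta n .$$
Every $\mu\in[-1,1]^n$ is within $\ell_1$-distance 2 of the grid, and value functions are 1-Lipschitz. Part (b) of Lemma 3 completes the proof. ∎

### B.2 Proof of Lemma 3

We construct one refinement that satisfies (a) for a fraction at least $\frac12e^{-5\lambda n}$ of $S$, and satisfies (b) with error $O(\eta n)$. Repeating on the uncovered points uses at most $2e^{5\lambda n}n\log n+1\le e^{6\lambda n}$ refinements for large $n$. Rescaling $\eta$ and $\lambda$ then gives the lemma.

Choose an integer $L_0$ with $(17/\eta)e^{-\lambda L_0\eta/2}\le\frac12$, and set
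$$K=L_0(1+160/\eta),\qquad s=\eta/K,\qquad p=1-e^{-\lambda s/3}.$$
Choose an integer $L$ with $e^{-\lambda sL/3}\le\min\{p/2,\ \eta ps/(72L)\}$. These constants, and those chosen below, depend only on $\eta$ and $\lambda$. We use two constructions twice each.

**Spread boxes.** Write $|B|$ for the sum of the side lengths of a box $B$. Given a finite nonempty set $S$, choose $B$ maximizing $\#(S\cap B)\,e^{-\lambda|B|}$ among bounding boxes of nonempty subsets of $S$. Then $B$ contains a fraction at least $e^{-2\lambda n}$ of $S$. A uniform point $Y$ of $S\cap B$ satisfies
$$\mathbb P(Y\in B')\le e^{-\lambda(|B|-|B'|)}\quad\text{for every sub-box }B'\subseteq B.\tag{3}$$

**Owners.** Let $y^\circ$ minimize $f$ on a box. There is a subgradient $g$ at $y^\circ$ with $g_i(y_i-y_i^\circ)\ge0$ on the box for every $i$. It comes from dividing each weight $\rho_\theta$ among the indices attaining $M_\theta(y^\circ)$. Split the items accordingly, so that each has one *owner* $a=a(\theta)\in\{0,\dots,n\}$. Then
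$$f(y)-f(y^\circ)=\sum_\theta\rho_\theta R_\theta(y)+\langle g,y-y^\circ\rangle,\qquad R_\theta(y)=M_\theta(y)-y_a-w_{\theta a}\ge0,\tag{4}$$
and $R_\theta(y^\circ)=0$. The splitting is used only in the analysis.

**Step 1: few vertices matter to each item.** Let $I_1=\prod_i[l_i,u_i]$ be a spread box for $S$, let $Y$ be uniform on $S\cap I_1$, and assign owners on $I_1$. By (4), $\sum_\theta\rho_\theta R_\theta(Y)\le3n$.

Put $l_0=u_0=0$. Call $j$ *high* if $Y_j>u_j-s/3$ and *low* if $Y_j<l_j+s/3$. By (3), each vertex is low with probability at least $p$. Also, among any $L$ vertices, none is high with probability at most $e^{-\lambda sL/3}\le p/2$. Therefore each set
$$C_a=\{j\in[n]:\ \mathbb P(a\text{ low and }j\text{ high})<p/(2L)\},\qquad0\le a\le n,$$
has fewer than $L$ elements.

Say that $j\in[n]$ *threatens* an item $\theta$ with owner $a$ if $u_j+w_{\theta j}>l_a+w_{\theta a}+s$. In that case $R_\theta(Y)\ge s/3$ whenever $a$ is low and $j$ is high. Call $\theta$ *light* if it is threatened by a vertex outside $C_a$. A light item has $\mathbb ER_\theta(Y)\ge ps/(6L)$. So the light items have total weight at most $18Ln/(ps)$.

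Let $\tau_\theta$ be the $L$-th largest of the numbers $u_j+w_{\theta j}$, $j\in[n]$. Raise each floor to $\max(w_{\theta0},\tau_\theta-s)$, obtaining $M'_\theta$ and $f'$. If this changes $M_\theta$ anywhere on $I_1$, then $L$ vertices threaten $\theta$, so $\theta$ is light. The change at $Y$ is at most 2, and it is zero if one of the $L$ leading vertices is high. Hence $\mathbb E[f'(Y)-f(Y)]\le\eta n/2$. At least half the points of $S\cap I_1$ are therefore *good*, meaning that $f'(y)\le f(y)+\eta n$.

For a box $B\subseteq I_1$ define
$$N_\theta(B)=\Big\{j\in[n]:\ \max_{y\in B}y_j+w_{\theta j}>\min_BM_\theta'+s\Big\}.$$
This set shrinks with $B$. It has fewer than $L$ elements, because $M'_\theta\ge\tau_\theta-s$. Each of its elements threatens $\theta$ and has side length greater than $s$ in $B$. In particular, $N_\theta(B)\subseteq C_{a(\theta)}$ unless $\theta$ is light.

**Step 2: fix the hubs.** Call $j$ a *hub* if it lies in more than $D$ of the sets $C_a$, or if the light items with $j\in N_\theta(I_1)$ have total weight above $D$. There are at most $(2L+18L^2/(ps))\,n/D$ hubs. Cut the side of each hub into $\lceil2/s\rceil$ intervals of length at most $s$. For a large constant $D$, this produces at most $e^{\lambda n}$ boxes. Keep one with the most good points, and pass to a spread box $I'$ for those points.

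The refinement is $(I',f')$. It contains good points forming a fraction at least $\frac12e^{-5\lambda n}$ of $S$, as required. No hub belongs to any $N_\theta:=N_\theta(I')$. It remains to prove (b).

From now on $Y$ is a uniform good point of $I'$. It satisfies (3) for $I'$, and $f'(Y)\le\min_{I'}f'+4n$. Assign new owners for $f'$ on $I'$. Each piece of an item keeps its light status and its set $C_a$ from Step 1. Translate the coordinates so that $y^\circ=0$. This changes the value function by a 1-local function, and $I'$ now lies in $[-2,2]^n$.

Call a function
$$r(y)=\max_{j\in U}(y_j-y_a-c_j),\qquad a\in U\subseteq\{0,\dots,n\},\quad c_j\ge0,\quad c_a=0,$$
a *term* with *scope* $U\setminus\{0\}$. Each $R_\theta$ is a term. On $I'$, each $g_iy_i$ is a nonnegative multiple of a term with scope $\{i\}$, and we include these among the $R_\theta$. Thus, after subtracting a constant, $f'=\sum_\theta\rho_\theta R_\theta$ on $I'$.

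If $\chi$ is nondecreasing and 1-Lipschitz with $\chi(0)=0$, applying it to every coordinate gives
$$r(\chi(y))\le r(y).\tag{5}$$
Let $I^\circ\subseteq I'$ be the image of $I'$ under $\chi(y)=\operatorname{sign}(y)(|y|-\eta)_+$. For $\sigma\ge0$ put
$$F_\sigma(\mu)=\min_{y\in I^\circ}\ \sum_\theta\rho_\theta(R_\theta(y)-\sigma)_++\langle\mu,y\rangle .$$
By (5), $F'\le F_0\le F'+\eta n$ on $[-1,1]^n$.

**Step 3: optimal flows are short.** We claim that, however large the weights are,
$$F_\sigma(\mu)\ge F_0(\mu)-K\sigma n\qquad\text{for all }\mu\in[-1,1]^n.\tag{6}$$

Fix $0<\sigma_0<\sigma$ and a minimizer $y$ for $F_{\sigma_0}(\mu)$. The optimality conditions give numbers $\pi_{\theta j}\ge0$, for $j\ne a(\theta)$, with three properties:

- $\sum_j\pi_{\theta j}\le\rho_\theta$;
- $\pi_{\theta j}>0$ implies $y_j-y_a\ge c_{\theta j}+\sigma_0$;
- $y$ minimizes $z\mapsto\sum_{\theta,j}\pi_{\theta j}(z_j-z_a-c_{\theta j}-\sigma_0)+\langle\mu,z\rangle$ on $I^\circ$, with value $F_{\sigma_0}(\mu)$.

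The first and third give $F_\sigma\ge F_{\sigma_0}-\sigma\sum\pi_{\theta j}$. It suffices to show $\sum\pi_{\theta j}\le Kn$ and let $\sigma_0\to0$.

Regard $\pi_{\theta j}$ as a flow on an arc from $a(\theta)$ to $j$. Since $y$ increases strictly along arcs, the flow decomposes into paths from net sources to net sinks. Let $\iota_i$ be the net inflow at $i$. As $0\in I^\circ$, the third property gives $(\iota_i+\mu_i)y_i\le0$. So a vertex with $y_i>0$ absorbs at most one unit, and a vertex with $y_i<0$ emits at most one. Every path ends at a vertex of the first kind or starts at one of the second. The paths therefore have total mass at most $n$.

A path with $\ell$ arcs visits at least $\ell$ distinct vertices with $y_i\ne0$. Each of them has side length above $\eta$ in $I'$. Consider $L_0$ of these vertices. If their $Y$-values differ by at most $\eta/4$, they all lie in one of at most $17/\eta$ fixed intervals of length $\eta/2$. By (3) and the choice of $L_0$, this has probability at most $\frac12$. Hence the total variation $\mathcal V$ of $Y$ along the path satisfies
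$$\mathbb E\mathcal V\ge\tfrac\eta8(\ell/L_0-1).$$
The costs $c_{\theta j}$ along the path sum to at most 4, and the upward variation of $Y$ is at least $\mathcal V/2-2$. Thus
$$\sum_{\text{arcs of the path}}(Y_j-Y_a-c_{\theta j})_+\ge\mathcal V/2-6 .$$
Weighted by path mass, the left sides sum to at most $\sum_\theta\rho_\theta R_\theta(Y)\le4n$. Taking expectations gives $\sum\pi_{\theta j}\le L_0(1+160/\eta)n=Kn$. This proves (6).

**Step 4: bound the scopes and the weights.** We first replace each $R_\theta$ by a sum $\tilde R_\theta$ of at most two terms such that
$$R_\theta-3s\le\tilde R_\theta\le R_\theta\quad\text{on }I'.\tag{7}$$
Terms coming from $g$ are unchanged. For the others, let
$$\tilde M_\theta(y)=\max\Big\{\min_{I'}M'_\theta,\ \max_{j\in N_\theta}(y_j+w_{\theta j})\Big\},$$
so that $M'_\theta-s\le\tilde M_\theta\le M'_\theta$. If the owner $a$ lies in $N_\theta\cup\{0\}$, take $\tilde R_\theta=\tilde M_\theta-y_a-M'_\theta(0)$. Otherwise, $a\notin N_\theta$ implies that both summands of $R_\theta=(M'_\theta-M'_\theta(0))+(-y_a)$ are at least $-s$. In that case take
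$$\tilde R_\theta=(\tilde M_\theta-M'_\theta(0)-s)_++(-y_a-s)_+ .$$
Both choices satisfy (7). Each resulting term has scope $N_\theta$ or a singleton.

The *cells* are the singletons and the nonempty sets $C_a\setminus\{\text{hubs}\}$. A cell has at most $L$ vertices, and a vertex lies in at most $D+1$ cells. Call the term with scope $N_\theta$ of a light item a *light term*. Light terms have weight at most $D$ at each vertex. Terms with empty scope vanish. Every other term has its scope inside a cell, and we assign it to such a cell.

Let $f_C$ be the weighted sum of the terms assigned to the cell $C$. Define its convex $W$-Lipschitz envelope
$$f_C^W(y)=\min_{z\in\mathbb R^C}\{f_C(z)+W\|z-y_C\|_\infty\}\le f_C(y).$$
Let $f^\flat$ be the sum of these envelopes and the weighted light terms, and let $F^\flat$ be its value function on $I^\circ$. By (7), $F^\flat\le F_0$.

For the converse, let $y$ attain $F^\flat(\mu)$. Comparison with $0$ gives $f^\flat(y)\le2n$. Call a cell *bad* if $f_C^W(y)>Ws$. There are at most $2n/(Ws)$ bad cells. Join two vertices if they share a cell, and let $d_i$ be the graph distance from $i$ to the union of the bad cells. Let $\tilde y_i$ be $y_i$ clipped to $[-sd_i,sd_i]$.

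Then $\tilde y\in I^\circ$, and $\tilde y_i=y_i$ when $d_i\ge2/s$. The graph has degree at most $L(D+1)$, so the fraction of changed coordinates tends to zero as $W\to\infty$. For a large constant $W$, the light terms and $\langle\mu,y\rangle$ change by at most $\eta n$ in total.

Terms in bad cells vanish at $\tilde y$. In any other cell, the minimizer $z$ in the envelope is within $s$ of $y_C$, and the clipping levels differ by at most $s$. By (5), each term of that cell satisfies $r(\tilde y)\le r(y)+2s\le r(z)+4s$. By (7), $(R_\theta-11s)_+$ is at most the sum of $(r-4s)_+$ over the terms of $\tilde R_\theta$. Hence $F_{11s}\le F^\flat+\eta n$. With (6) and $Ks=\eta$,
$$F_0-12\eta n\le F^\flat\le F_0 .$$

**Step 5: compute locally.** The light terms take values in $[0,4]$, are 2-Lipschitz for $\|\cdot\|_\infty$, and have total weight at most $Dn$. Replace each weight $\rho$ by an independent copy of $\zeta\cdot\mathrm{Poisson}(\rho/\zeta)$. Apply Bernstein's inequality on a grid of mesh $\eta/D$, which has $e^{O(n\log(D/\eta))}$ points. For a small constant $\zeta$, the sum changes by $O(\eta n)$ uniformly on $I^\circ$, with probability at least $3/4$.

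The sampled weight at a vertex has mean at most $D$ and variance at most $\zeta D$. Delete the light terms that touch a vertex where this weight exceeds $2D$. The expected deleted weight is at most $2\zeta n$. So some outcome has uniform error $O(\eta n)$ and at most $2D/\zeta$ light terms at each vertex. Fix such an outcome.

The objective is now $\langle\mu,y\rangle$ plus a sum of convex functions that vanish at $0$. Their scopes, their Lipschitz constants and their number at each vertex are bounded by constants. Run $T$ steps of projected subgradient descent on $I^\circ$ from $0$, using a fixed subgradient selection for each summand. The diameter is at most $2\sqrt n$, and subgradients have norm at most $G\sqrt n$ for a constant $G$. With step size $2/(G\sqrt T)$, the average objective value is within $2Gn/\sqrt T$ of the minimum. Choose $T$ so that this is at most $\eta n$.

Each coordinate of each iterate depends on $\mu$ only within distance $T$ in a graph of bounded degree. Assigning each summand to a vertex in its scope shows that the average objective value is a $k$-local function of $\mu$, for a constant $k$. This proves (b). ∎

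### B.3 Proof of Theorem 4

Let $t'=\lfloor t/3\rfloor$ and $\varepsilon=\sqrt{n/t'}$. Fix a large even integer $\Lambda$ and put $\alpha=n/(\Lambda\varepsilon)$. Let $\hat m$ be the empirical version of $m$ from $t'$ draws, and let $\mu=\alpha(m-\hat m)$. Then
$$\mathbb E\|\mu\|_2^2\le\alpha^2/t'=n/\Lambda^2 .$$
Condition on a value of $\hat m$ with $\|\mu\|_2^2\le n\Lambda^{-3/2}$. This event has probability at least $1-\Lambda^{-1/2}$. We have $\alpha F(m)=F_1(\mu)$, where $F_1$ belongs to the known network $\alpha(f+\langle\hat m,\cdot\rangle)$. It suffices to estimate $F_1(\mu)$ within $O(n\Lambda^{-3/2})$, since that gives error $O(\varepsilon\Lambda^{-1/2})$ for $F(m)$.

**Step 1: bounded unbiased estimators.** Take $\mathrm{Poisson}(t')$ fresh draws. Enough are available with probability $1-o(1)$. Put $\psi=\alpha q/t'$ and $\sigma_i^2=t'\,\mathbb E[\psi^21\{a=i\}]$. Then $|\psi|\le\varepsilon$ and $\sum_i\sigma_i^2\le n/\Lambda^2$. The variables
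$$Z_i(\xi,s)=e^{-\mathrm i\xi\alpha\hat m_i}\prod_{\text{draws with }a=i}(1+\mathrm i\xi\psi-s\psi^2)$$
are independent across $i$. The Poisson product formula gives $\mathbb EZ_i(\xi,s)=e^{\mathrm i\xi\mu_i-s\sigma_i^2}$. If $\xi^2\le s\le\varepsilon^{-2}$, every factor has modulus at most one.

Let $r=\Lambda^4$ and $\omega(u)=1-(1-e^{-r^2u})^M$, with $M$ so large that $\omega\ge1-\Lambda^{-2}$ on $[0,1]$. For the analysis, define independent variables $U_i$. With probability $\omega(\sigma_i^2)$, let $U_i$ be the average of $r$ independent signs of mean $\sin\mu_i$. Otherwise let $U_i=0$. Since $|\mu_i-\sin\mu_i|\le\mu_i^2$, and at most $n/\Lambda^2$ indices have $\sigma_i^2>1$,
$$\mathbb E\|U-\mu\|_1\le\|\mu\|_2^2+3n/\Lambda^2\le4n\Lambda^{-3/2}.\tag{8}$$

The law of $U_i$ is supported on $r+1$ points. Each of its probabilities is a fixed linear combination of $1$ and the numbers $e^{\mathrm i\xi\mu_i-s\sigma_i^2}$, with integers $|\xi|\le r$ and $s\in\{r^2,2r^2,\dots,Mr^2\}$. Substitute $Z_i(\xi,s)$ and take real parts. This gives independent unbiased estimates $\hat\pi_i$ of the laws of the $U_i$. For small $\varepsilon$, they satisfy $\|\hat\pi_i\|_1\le B$, where $B\ge1$ depends only on $\Lambda$.

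**Step 2: a union bound.** Apply Theorem 3 to $F_1$ with accuracy $\eta_1=\Lambda^{-2}$ and
$$\Phi(k)=\eta_1^2/(4k^4B^{2k}).$$
For $Q=c+\sum_i\phi_i\in\mathcal Q_k$, form $\hat Q$ by integrating each $\phi_i$ against the product of the $\hat\pi_j$ on its coordinates. Then $\mathbb E\hat Q=\mathbb EQ(U)$. Changing one $\hat\pi_j$ changes $\hat Q$ by at most $2k^2B^k$. McDiarmid's inequality gives
$$\mathbb P\big(|\hat Q-\mathbb EQ(U)|>\eta_1n\big)\le2e^{-2\Phi(k)n},$$
and the same bound holds for $Q(U)$. With probability $1-o(1)$, all these deviations are at most $\eta_1n$, simultaneously over all families.

By (8), there is a realization $u$ of $U$ for which the deviations of $Q(u)$ are this small and $\|u-\mu\|_1\le8n\Lambda^{-3/2}$. Therefore, with probability $1-o(1)$,
$$\Big|\min_Q\hat Q-F_1(\mu)\Big|\le3\eta_1n+|F_1(u)-F_1(\mu)|\le11n\Lambda^{-3/2}.$$
Choose $\Lambda$ large in terms of $\eta$, and then $N$ large. ∎

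### B.4 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* (a) Let $d=x-x^*$. Keeping the equilibrium allocation gives $\mathbb Ep_x\ge\sum_i\mathrm{pay}_ie^{d_i}$. Hence
$$H(x)-H(x^*)\ge\sum_ib_i\varphi(d_i)+\sum_i(b_i-\mathrm{pay}_i)(1-e^{d_i}).$$
The last sum is nonnegative, since $\mathrm{pay}_i<b_i$ forces $x_i^*=0$. This argument also allows zero budgets.

(b) Add an independent item $t+1$ with supply $1/t$, and let $\tilde x$ be the new equilibrium. Let $s_\tau$ be the largest fraction of any buyer's budget spent on item $\tau$, so that $\sum_\tau s_\tau\le n$. Let $x^{(\tau)}$ be the equilibrium after deleting item $\tau$.

Suppose $\bar d=\max_i(x_i^{(\tau)}-\tilde x_i)>0$, and let $S$ be the set of maximizers. Buyers in $S$ exhaust their budgets at $\tilde x$. Each item other than $\tau$ that they pay for has its price multiplied by $e^{\bar d}$ at $x^{(\tau)}$, and is then won only by $S$. Therefore
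$$e^{\bar d}(1-s_\tau)\sum_Sb_i\le\sum_Sb_i .$$
The same argument with the two markets exchanged shows that $\tilde x\le x^{(\tau)}$. Thus $0\le p_{x^{(\tau)}}-p_{\tilde x}\le s_\tau$. By exchangeability,
$$\mathbb E[H(\hat x)-H_t(\hat x)]=\mathbb E[p_{\hat x}(\theta^{t+1})-p_{\hat x}(\theta^1)]\le\mathbb E[p_{\hat x}(\theta^{t+1})-p_{\tilde x}(\theta^{t+1})]\le\frac n{t+1}.$$
Finally, $\mathbb EH_t(x^*)=H(x^*)$. ∎

*Proof of Theorem 1.* Split the sample into four equal batches, rename the batch size $t$, and let $\varepsilon=\sqrt{n/t}$. Compute $\hat x$ from the first batch. By Lemma 1(b), $H_t(\hat x)$ estimates $H(x^*)$ with risk at most $\varepsilon^2+t^{-1/2}=o(\varepsilon)$. By (1), it suffices to estimate $T(x^*)$.

Fix $\Lambda\ge4$. In Steps 1–4, $O(\cdot)$ and $o(\cdot)$ may depend on $\Lambda$. They refer to $\min(n,1/\varepsilon)\to\infty$ and are uniform in $P$, $b$ and $g$.

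**Step 1: localize.** Work on the event $\mathcal E\le\sqrt\Lambda\,\varepsilon^2$, which has probability at least $1-\Lambda^{-1/2}$. Let $\bar x$ minimize $H$ on
$$X=\{x\le0:\ \|x-\hat x\|_\infty\le\Lambda\varepsilon\}.$$
There is a payment vector at $\bar x$ with $(\mathrm{pay}_i-b_i)(x_i-\bar x_i)\ge0$ for all $x\in X$ and all $i$. Set $b_i'=b_i$ if $\bar x_i=0$ and $\mathrm{pay}_i\le b_i$. Otherwise set $b'_i=\mathrm{pay}_i$. Then $\bar x$ is an FPPE for the budgets $b'$, and $b'_i\ne b_i$ implies $|\bar x_i-\hat x_i|=\Lambda\varepsilon$. By convexity,
$$\Lambda\varepsilon\|b'-b\|_1\le\langle\mathrm{pay}-b,\hat x-\bar x\rangle\le\mathcal E,\qquad\text{so}\qquad\|b'-b\|_1\le\varepsilon/\sqrt\Lambda .$$

Let $d=\bar x-x^*$. Buyers with $d_i>0$ exhaust their budgets at $x^*$, and the items they pay for are won at $\bar x$ only by buyers with $d_j>0$. This and the symmetric statement give
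$$\sum_{d_i>0}b_ie^{d_i}\le\sum_{d_i>0}b_i',\qquad\sum_{d_i<0}b'_ie^{-d_i}\le\sum_{d_i<0}b_i .$$
Hence $\sum_i\min(b_i,b_i')|d_i|\le\|b'-b\|_1$, and so $\sum_ib_i\min(|d_i|,1)\le2\|b'-b\|_1$. For $|d_i|>1$ we have $|d_i|\le3\varphi(d_i)$. By Lemma 1(a), for small $\varepsilon$,
$$|T(\bar x)-T(x^*)|\le2\varepsilon/\sqrt\Lambda+3\mathcal E\le3\varepsilon/\sqrt\Lambda.\tag{9}$$

Write $y=(x-\hat x)/(\Lambda\varepsilon)$. Apply Lemma 1(a) with budgets $b'$, and use $\langle b'-b,x-\bar x\rangle\ge0$ on $X$. Since $\varphi(u)\ge u^2/4$ for $|u|\le1$,
$$H(x)-H(\bar x)\ge\varepsilon^2\sum_ib_i'(y_i-\bar y_i)^2\qquad(x\in X).\tag{10}$$

**Step 2: learn an allocation rule.** Let $\mathcal X\subseteq X$ be a grid of mesh $\varepsilon^3$, so $\log|\mathcal X|=O(n\log(1/\varepsilon))$. For $z\in\mathcal X$, let $a_z(\theta)$ be the highest bidder at $z$ of least index. For a probability vector $\pi$ on $\mathcal X$, put
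$$L_\pi(x)=\sum_z\pi_z\,\mathbb E\big[e^{x_{a_z}}v_{a_z}\big]-\langle b,x\rangle\le H(x).$$
This is linear in $\pi$ and convex in $x$. The minimax theorem gives
$$\max_\pi\min_XL_\pi=\min_X\max_\pi L_\pi\ge H(\bar x)-O(\varepsilon^3).$$
The functions $e^{x_{a_z}}v_{a_z}-p_{\hat x}$ are $O(\varepsilon)$, and 1-Lipschitz in $x$ for $\|\cdot\|_\infty$. Apply Hoeffding's inequality and a union bound over $\mathcal X^2$. With probability $1-o(1)$, the second batch estimates $L_\pi(x)-\mathbb Ep_{\hat x}$ uniformly within $O(\varepsilon^2\log(1/\varepsilon))$. Solving the empirical max-min problem therefore gives $\pi$ with
$$\min_XL_\pi\ge H(\bar x)-O(\varepsilon^2\log(1/\varepsilon)).$$

For each later item draw an independent $z\sim\pi$, and set
$$a=a_z(\theta),\qquad q=e^{\hat x_a}v_a,\qquad R_x=p_x-e^{x_a}v_a,\qquad m_i=\mathbb E[q1\{a=i\}].$$
For $x\in X$ we have $0\le R_x\le O(\varepsilon)$ and
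$$\mathbb ER_x=H(x)-L_\pi(x)\le H(x)-H(\bar x)+O(\varepsilon^2\log(1/\varepsilon)).\tag{11}$$

**Step 3: reduce to a known network.** We have exactly
$$H(x)=\mathbb ER_x+\sum_im_i+\langle m,x-\hat x\rangle+\sum_im_i\varphi(x_i-\hat x_i)-\langle b,x\rangle .$$
Let $P_t$ and $\hat m$ refer to the third batch. We make three replacements, valid uniformly on $X$ with probability $1-o(1)$.

First, $\operatorname{Var}R_x\le O(\varepsilon)\mathbb ER_x$. Bernstein's inequality on $\mathcal X$ gives
$$|P_tR_x-\mathbb ER_x|\le\sqrt\varepsilon\,\mathbb ER_x+O(\varepsilon^{5/2}\log(1/\varepsilon)).$$
Second, let $S_x=\max_j(x_j+\log v_j)-x_a-\log v_a$, with $S_x=0$ if $v=0$. Then $0\le S_x\le4\Lambda\varepsilon$, so $R_x=(1+O(\varepsilon))\,qS_x$. Third, $\mathbb E\|\hat m-m\|_1\le\varepsilon$, so replacing $m$ by $\hat m$ in the sum involving $\varphi$ costs $o(\varepsilon^2)$.

Define the known function
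$$\hat G(x)=P_t[qS_x]+\sum_i\hat m_i\varphi(x_i-\hat x_i)-\langle b,x\rangle .$$
By (11), for all $x\in X$,
$$\Big|H(x)-\sum_im_i-\hat G(x)-\langle m,x-\hat x\rangle\Big|\le o(1)\,\big(H(x)-H(\bar x)+\varepsilon^2\big).\tag{12}$$

Let $\mathcal K$ be a known sum of continuous convex functions of single coordinates, with $|\mathcal K|\le\varepsilon^2$ on $X$. In the variable $y$, the function $(\hat G+\mathcal K)/(\Lambda\varepsilon)$ is a uniform limit of networks. Applied to the fourth batch, Theorem 4 estimates
$$\min_{x\in X}\{\hat G(x)+\mathcal K(x)+\langle m,x-\hat x\rangle\}$$
within $o(\varepsilon^2)$, with probability $1-o(1)$. Do the same with $\mathcal K=0$ and subtract. By (12), this estimates
$$\Delta_{\mathcal K}=\min_X(H+\mathcal K)-H(\bar x)$$
within $o(\varepsilon^2)$.

**Step 4: differentiate.** Let $G_i$ be convex and 1-Lipschitz on $[-1,1]$, with $G_i(0)=0$. For a fixed $\kappa\in(0,1)$ take $\mathcal K=\kappa\varepsilon^2\sum_ib_iG_i(y_i)$. By (10) and $\|b'-b\|_1\le\varepsilon$,
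$$0\ge\frac{\Delta_{\mathcal K}}{\kappa\varepsilon^2}-\sum_ib_iG_i(\bar y_i)\ge\min_{\|h\|_\infty\le2}\sum_i\Big(\frac{b_i'h_i^2}\kappa-b_i|h_i|\Big)\ge-\kappa-2\varepsilon .$$
So $\sum_ib_iG_i(\bar y_i)$ can be estimated to any fixed accuracy.

Convexity can be dropped. Averaging a 1-Lipschitz $G_i$ over a window of half-width $\Lambda^{-2}$ changes it by at most $\Lambda^{-2}$. The average becomes convex after adding $\Lambda^2y^2/2$, so it is a difference of two convex $O(1)$-Lipschitz functions.

Apply this to $G_i(y)=[g_i(\hat x_i+\Lambda\varepsilon y)-g_i(\hat x_i)]/(\Lambda\varepsilon)$. We obtain $T(\bar x)$ within $2\varepsilon/\Lambda$. By (9), we obtain $T(x^*)$ within $4\varepsilon/\sqrt\Lambda$, with probability at least $1-\Lambda^{-1/2}-o(1)$.

**Step 5: bound the risk.** Clip the estimate to $T(\hat x)\pm\Lambda^{1/4}\varepsilon$. Its risk is then at most
$$4\varepsilon\Lambda^{-1/2}+2\Lambda^{1/4}\varepsilon\big(\Lambda^{-1/2}+o(1)\big)+\mathbb E\big(|T(\hat x)-T(x^*)|-\Lambda^{1/4}\varepsilon\big)_+ .$$
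By (2), $\mathbb E\mathcal E\le\varepsilon^2$ and $(u-c)_+\le u^2/c$, the last term is at most $C\Lambda^{-1/4}\varepsilon+C\varepsilon^2$ for an absolute $C$. Choose $\Lambda$ large in terms of $\eta$, and then $N$ large. ∎

### B.5 Proof of Theorem 2

An *instance* with $m$ buyers has unit budgets and a finite measure $\rho$ on subsets $N\subseteq[m]$. A mass $\rho(N)$ of items has value one for the buyers in $N$ and zero for the others. Put
$$D(\rho)=\max_{B\subseteq[m]}\{|B|-\rho(N\cap B\ne\emptyset)\}.$$
Revenue is at most $m-|B|+\rho(N\cap B\neq\emptyset)$ for every $B$, with equality when $B$ is the set of unpaced buyers. So revenue equals $m-D(\rho)$. We first construct a maximum of this type that low-degree polynomials cannot approximate.

For a large integer $q$, let $d=q^2$. Divide the torus $(\mathbb R/2\pi\mathbb Z)^d$, normalized to have volume one, into a set $V$ of $q^d$ cubes of side $h=2\pi/q$. For $B\subseteq V$, let $B^+$ consist of $B$ and all cubes touching it. For $1\le A\le q^{1/4}$ and $z\in[-1,1]^V$, put
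$$\Psi(z)=\frac1{|V|}\max_{B\subseteq V}\Big\{\sum_{u\in B}z_u-A\,|B^+\setminus B|\Big\}\in[0,1].$$

**Lemma 4.** There is an absolute $c_0>0$ such that, for large $q$, no polynomial of degree at most $k=\lfloor q^{1/5}\rfloor$ is uniformly within $c_0$ of $\Psi$.

*Proof.* Let $\nu=900$, $\sigma=e^{-5\nu/4}$ and $c_0=\sigma/20$. For $\|a\|_2^2\le3\nu$ let
$$Z_a(x)=\prod_{j=1}^d(1+\mathrm ia_j\sin x_j).$$
The function $e^{-3\nu/2}\operatorname{Re}(e^{\mathrm i\phi}Z_a)$ is bounded by one. Let $z^{a,\phi}$ be its vector of averages over the cubes.

*Dense vectors.* Suppose $|a_j|=\sqrt\nu/q$ for all $j$. Given $B$, let $f=(1-\operatorname{dist}_\infty(\cdot,B)/h)_+$. The normalized objective at $B$ is at most $e^{-3\nu/2}|\int fZ_a|$, and $\|\nabla f\|_1\le1/h$ almost everywhere. For the vector field $X_j=\operatorname{sign}(a_j)\cos x_j$,
$$\operatorname{div}(XZ_a)=Z_a\sum_j\Big(-\operatorname{sign}(a_j)\sin x_j+\frac{\mathrm i|a_j|\cos^2x_j}{1+\mathrm ia_j\sin x_j}\Big)=Z_a\Big(\frac{\mathrm i\sqrt\nu\,q}2+R\Big).$$
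Here $\|R\|_{L^2}\le q/\sqrt2+\sqrt\nu+\nu\le q$ and $\|Z_a\|_{L^2}\le e^{\nu/4}$. Integration by parts gives
$$\tfrac12\sqrt\nu\,q\,\Big|\int fZ_a\Big|\le(q+1/h)e^{\nu/4}.$$
Hence $\Psi(z^{a,\phi})\le\sigma/10$.

*Sparse vectors.* Suppose $a$ has $q$ nonzero entries, each of modulus $\sqrt{\nu/q}$. The phase $\vartheta=\sum_j\arctan(a_j\sin x_j)$ varies by $O(q^{-1/2})$ across touching cubes. Let $B$ consist of the cubes on which $\cos(\vartheta+\phi)>0$ throughout. A point lies in $B^+\setminus B$, or in $\{\cos(\vartheta+\phi)>0\}\setminus B$, only if $|\cos(\vartheta+\phi)|=O(q^{-1/2})$ there. Averaging over a uniform $\phi$ gives
$$\mathbb E_\phi\Psi(z^{a,\phi})\ge e^{-3\nu/2}\|Z_a\|_{L^1}/\pi-O(q^{-1/4})\ge0.3\,\sigma,$$
because $\|Z_a\|_{L^1}\to e^{\nu/4}$ as $q\to\infty$.

*Polynomials cannot separate these cases.* Suppose a polynomial $p$ of degree at most $k$ is within $c_0$ of $\Psi$. Let $Q(w)$ be the average of $p(z^{a,\phi})$ over $\phi$, over the signs in $a_j=\pm\sqrt{w_j}$, and over permutations of the coordinates. Since $z^{a,\phi}$ is affine in each $a_j$, the function $Q$ is a symmetric polynomial of degree at most $k$ in each variable. It is bounded by 2 on $\{w\ge0:\sum w_j\le3\nu\}$. Its sparse and dense values differ by at least $\sigma/10$.

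Let $\sum w_j=\nu$, and merge two coordinates $(u,u')$ into $(u+u',0)$. Markov's polynomial inequality states that $\|g'\|_\infty\le2k^2\|g\|_\infty/\nu$ for polynomials of degree at most $k$ on $[0,\nu]$. So the second partials of $Q$ in these two coordinates are at most $8k^4/\nu^2$. By symmetry, $Q$ agrees at the two ends of the segment from $(u+u',0)$ to $(0,u+u')$. The merge therefore changes $Q$ by at most $16k^4uu'/\nu^2$, while it increases $\sum w_j^2$ by $2uu'$.

A sequence of merges turns the dense vector into the sparse one, which has $\sum w_j^2=\nu^2/q$. The total change in $Q$ is at most $8k^4/q<\sigma/10$, a contradiction. ∎

Let $\gamma_0$ be a small absolute constant, $\delta=2t/n$ and $\lambda=\gamma_0/\sqrt\delta$. We observe a Poisson process of intensity $\delta\rho$. A *$(\gamma,\Delta)$-pair of size $m$* consists of two priors on instances with $m$ buyers such that:

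- $D\le\lambda m$ almost surely;
- the two laws of the observation are within $\gamma$ in total variation;
- $\mathbb E_1D-\mathbb E_0D\ge\Delta\lambda m$.

One buyer with item mass $1$ or $1-\lambda$ gives a $(\gamma_0,1)$-pair, by the Hellinger bound $\mathrm{TV}(\mathrm{Poi}(u),\mathrm{Poi}(u'))\le|\sqrt u-\sqrt{u'}|$.

**Lemma 5.** Let $\gamma\le\gamma_0$, $q=\lfloor(\log(1/\gamma))^{1/3}\rfloor$, $k=\lfloor q^{1/5}\rfloor$ and $\Delta\ge2q^{-1/4}$. A $(\gamma,\Delta)$-pair of size $m$ yields a $(\gamma^{k/2},c_0\Delta/2)$-pair of size $m'\le m\gamma^{-1/4}$. Its instances consist of copies of the old instances and fixed items of total mass at most $m'$.

*Proof.* Write the two old means of $D$ as $\lambda m(\kappa\pm\bar\Delta/2)$, with $\bar\Delta\ge\Delta$. Then $A=2\kappa/\bar\Delta$ lies in $[1,q^{1/4}]$. By Lemma 4 and the Hahn–Banach and Riesz theorems, there are two laws of $z\in[-1,1]^V$ that have equal moments up to degree $k$ and whose means of $\Psi$ differ by at least $2c_0$.

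Given $z$, place $q$ independent old instances at each $u\in V$. Draw each from prior 1 with probability $(1+z_u)/2$, and otherwise from prior 0. The size is $m'=mq^{d+1}\le m\gamma^{-1/4}$. For each $u$, add mass $q\lambda m\kappa$ on the set of all buyers located in $\{u\}^+$. If $D_u$ is the sum of $D$ over the instances at $u$, the new instance has
$$D'=\max_{B\subseteq V}\Big\{\sum_{u\in B}D_u-q\lambda m\kappa\,|B^+|\Big\}\le\lambda m'.$$
Replacing each $D_u$ by its conditional mean gives $\lambda m'\bar\Delta\Psi(z)/2$, with expected error at most $\lambda m'/(2\sqrt q)$. The new gap is at least $\lambda m'(c_0\Delta-q^{-1/2})\ge\lambda m'c_0\Delta/2$.

The added items reveal nothing about $z$. Given $z$, the remaining observations have a product law with factors $\mathsf M+z_u\mathsf H$. Here $\mathsf M$ is the average of the two old laws, and $\mathsf H$ is a signed measure with $\|\mathsf H\|_1\le\gamma$. Expand the product. Terms with at most $k$ factors $\mathsf H$ have the same mean under both priors. The total variation distance is therefore at most $\sum_{j>k}(q^{d+1}\gamma)^j\le\gamma^{k/2}$. ∎

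*Proof of Theorem 2.* Iterate Lemma 5 from the one-buyer pair, and let $E_j=\log(1/\gamma_j)$. For small $\gamma_0$,
$$E_{j+1}\ge\max\{2E_j,\ E_j^{17/16}\},\qquad\Delta_j=(c_0/2)^j,$$
so the condition on $\Delta_j$ holds at every step. Stop at the first $j$ with $\gamma_j\le n^{-2}$. Then $j=O(\log\log\log n)$, and $\Delta:=\Delta_j\ge(\log\log n)^{-O(1)}$. The size is $m\le e^{E_{j-1}/2}<n$.

Take $\lfloor n/m\rfloor$ independent copies, and add buyers with no items to reach $n$ buyers. The observation laws are within $1/n$ of each other. The quantity $D$ lies in a known interval of length $\lambda n$, and its two means differ by at least $\Delta\lambda n/2$. So every estimator of $D$ has worst-case risk at least $\Delta\lambda n/4-\lambda$.

The measure $\rho$ consists of a fixed part of mass at most $(j+1)n$ and a random part of mass at most $\lambda n$. Let $M=\lceil j+1+16/\Delta\rceil$. Add worthless items so that the fixed part has mass $Mn$. Consider the market with $b_i=1/(Mn)$ and $P=\rho/|\rho|$, where $|\rho|$ is the total mass. Then
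$$Mn\,\mathrm{REV}^*=n-D(c\rho),\qquad c=Mn/|\rho|\in[1-\lambda/M,\,1].$$
The function $c\mapsto n-D(c\rho)$ is concave and nondecreasing, with values in $[0,n]$. Hence $|D(c\rho)-D(\rho)|\le\lambda n/M\le\Delta\lambda n/16$.

Except with probability $e^{-t/4}$, the Poisson process supplies $t$ i.i.d. items from $P$. A revenue estimator with worst-case risk $\mathcal R$ therefore gives, after clipping, an estimator of $D$ with risk at most
$$Mn\mathcal R+\Delta\lambda n/16+\lambda ne^{-t/4}.$$
For large $n$, it follows that $\mathcal R\ge\Delta\lambda/(8M)\ge(\log\log n)^{-C}\sqrt{n/t}$. ∎
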